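# Line Searches for the Generalized Conjugate Gradient Method: Finite Termination and Sharp Accuracy Bounds on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-dimensional Newton direction of Liu and Storey is studied on strictly convex quadratics with condition number at most $\kappa$. It generates the conjugate gradient points if and only if all line searches are stationary for one fixed combination of the function and the squared gradient norm. For the two principal choices, we find the worst-case cost of a relative line search error $\sigma\le1/4$, the dimension being unrestricted. Searching on the squared gradient norm halves it in $\Theta(\sqrt\kappa+\sigma\kappa)$ steps. Searching on the function halves its excess over the minimum in the order of $\min\{\kappa,\sqrt\kappa\,e^{\Theta(\sigma\kappa)}\}$ steps. With restarts, the first upper bound holds asymptotically for twice continuously differentiable, strongly convex functions.

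**Key Words.** Unconstrained optimization, generalized conjugate gradient method, inexact line search, finite termination, worst-case complexity.

## 1. Introduction

Conjugate gradient methods need little storage, but their speed depends on the line search. Let
$$x_{k+1}=x_k+a_ks_k,\qquad g_k=f'(x_k),\qquad H_k=f''(x_k).$$
To allow for inexact steps, Liu and Storey (Ref. 1) proposed the direction
$$s_k=\arg\min\{g_k^Ts+s^TH_ks/2:\ s\in\operatorname{span}(g_k,s_{k-1})\},\qquad s_0=0,\tag{1}$$
and proved global convergence with suitable restarts. They did not determine how much of the speed of conjugate gradients survives. We answer this for
$$f(x)=x^THx/2,\qquad I\preceq H\preceq\kappa I,\qquad\kappa\ge2,\tag{2}$$
in exact arithmetic. Every strictly convex quadratic has this form after translation and scaling.

The usual measure of line search accuracy is the strong Wolfe condition
$$|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|.\tag{3}$$
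The same condition applied to $\|f'\|^2/2$ reads
$$|g_{k+1}^TH_{k+1}s_k|\le\sigma|g_k^TH_ks_k|.\tag{4}$$
Put $F_k=x_k^THx_k$, $G_k=g_k^Tg_k$, and $v_k=g_k^THg_k$. Let $N_f(\kappa,\sigma)$ be the largest number of steps that (1) and (3) can need to reach $F_k\le F_1/2$, over all dimensions, problems (2), starting points, and admissible steps. Define $N_g(\kappa,\sigma)$ likewise, with (4) and the goal $G_k\le G_1/2$.

In Section 2, we show that (1) has finite termination under a whole family of line searches, in which the first step may have any nonzero length. In Sections 3 and 4, we prove that, for $0\le\sigma\le1/4$ and absolute constants $c,C>0$,
$$c(\sqrt\kappa+\sigma\kappa)\le N_g\le C(\sqrt\kappa+\sigma\kappa),\tag{5}$$
$$c\min\{\kappa,\sqrt\kappa\,e^{c\sigma\kappa}\}\le N_f\le C\min\{\kappa,\sqrt\kappa\,e^{C\sigma\kappa}\}.\tag{6}$$
Suppose that $\sigma$ lies between a large multiple of $(\log\kappa)/\kappa$ and $1/\sqrt\kappa$. Then the same direction has the optimal order $\sqrt\kappa$ under (4), but only the steepest descent order $\kappa$ under (3). Section 5 gives an algorithm based on (4).

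Minimization over the plane in (1) goes back to Miele and Cantrell (Ref. 2). Crowder and Wolfe (Ref. 3) and Powell (Ref. 4) showed that a wrong first direction can reduce conjugate gradients to linear convergence. Lenard (Ref. 5) gave conditions on line search errors under which restarted methods keep $n$-step quadratic convergence. Dixon (Ref. 6) and Ansari-Önnestam and Forsgren (Ref. 7) obtained finite termination without exact searches by leaving the plane in (1). Worst-case results for exact searches on nonquadratic functions are given in Refs. 8 and 9, and the effect of rounding errors is analyzed in Ref. 10. Our upper bounds follow the idea of Nemirovskii and Yudin (Ref. 11), also used by Karimi and Vavasis (Ref. 12), that a few scalar relations suffice for the order $\sqrt\kappa$.

Constants implied by $O$, $\lesssim$, and $\asymp$ are absolute. In one-step formulas, we drop the index $k$ and mark the index $k+1$ by a prime.

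## 2. Line Searches That Preserve Conjugacy

By (1), the vector $g_k+H_ks_k$ is orthogonal to $g_k$ and $s_{k-1}$. In particular,
$$s_k^TH_ks_k=-g_k^Ts_k,\qquad g_k^TH_ks_k=-G_k.\tag{7}$$
Thus $s_k$ is a descent direction for both $f$ and $\|f'\|^2$, which suggests searching on $\alpha f+\beta\|f'\|^2/2$.

For (2), let $\mathcal K_k=\operatorname{span}(g_1,\dots,H^{k-1}g_1)$, and let $n_0$ be the largest dimension of these spaces. The conjugate gradient point $\hat x_k$ minimizes $f$ on $x_1+\mathcal K_k$. Its gradient $\hat g_k$ is orthogonal to $\mathcal K_k$, and $\hat x_{n_0}=0$. For $k<n_0$, both $\hat g_k$ and $\hat x_{k+1}-\hat x_k$ lie in $\mathcal K_{k+1}\setminus\mathcal K_k$, and the latter is $H$-orthogonal to $\mathcal K_k$.

**Theorem 2.1.** Let $f$ be given by (2), let $2\le N\le n_0$, and let $a_1,\dots,a_{N-1}$ be nonzero. Then $x_k+s_k=\hat x_k$ for all $k\le N$ if and only if there is a pair $(\alpha,\beta)\ne(0,0)$ with
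$$s_k^T(\alpha I+\beta H)g_{k+1}=0,\qquad k=1,\dots,N-1.\tag{8}$$

**Proof.** Write $u\equiv_k w$ if $u-w\perp\mathcal K_k$, and put $M=\alpha I+\beta H$. Suppose that $k<N$ and $x_j+s_j=\hat x_j$ for $j\le k$, as is true for $k=1$. Then $s_k\in\mathcal K_k\setminus\mathcal K_{k-1}$, and
$$Hs_k=\hat g_k-g_k,\qquad g_{k+1}=(1-a_k)g_k+a_k\hat g_k\in\mathcal K_{k+1}\setminus\mathcal K_k.\tag{9}$$
The next search plane lies in $x_1+\mathcal K_{k+1}$ and contains $\hat x_k$. Hence $x_{k+1}+s_{k+1}=\hat x_{k+1}$ exactly when some vector $g_{k+1}+\gamma s_k$ is $H$-orthogonal to $\mathcal K_k$. By (9), this means
$$Hg_{k+1}\equiv_k\gamma g_k\quad\text{for some }\gamma.\tag{10}$$
For every pair $(\alpha,\beta)$, we have $M\hat g_k\perp\mathcal K_{k-1}$, so
$$Mg_{k+1}\equiv_{k-1}(1-a_k)Mg_k.\tag{11}$$
By induction, the first $k$ equations (8) therefore imply
$$Mg_{k+1}\equiv_k0.\tag{12}$$

First, assume (8). If $\beta\ne0$, then (9) and (12) give (10). If $\beta=0$, all searches are exact, so $g_k=\hat g_{k-1}$ and $g_{k+1}=\hat g_k$. Then (10) follows from $H\hat g_k\perp\mathcal K_{k-1}$.

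Conversely, assume (10) for all $k<N$, and choose $(\alpha,\beta)$ to satisfy the first equation (8). Let $2\le k<N$ and $Mg_k\equiv_{k-1}0$. By (10) and (11), also
$$\gamma g_k+(a_k-1)Hg_k\equiv_{k-1}0.$$
The vectors $g_k$ and $Hg_k$ are not both orthogonal to $\mathcal K_{k-1}$, since $0\ne g_k\in\mathcal K_k$. The two linear relations are therefore dependent, which gives $\alpha(1-a_k)+\beta\gamma=0$. Now (9) and (10) give (12), and hence the $k$th equation (8). □

Any $a_1\ne0$ determines a ratio $\alpha:\beta$. If the later steps solve (8) and are nonzero, then $x_{n_0}+s_{n_0}$ is the minimizer. For $\alpha,\beta\ge0$, such steps always exist, by (7).

For $\alpha=0$, (12) shows that the $x_k$ are Stiefel's conjugate residual points (Ref. 13). In this case, (9) is the known smoothing relation between the two kinds of residual (see Ref. 14).

## 3. Line Search on the Gradient Norm

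Put
$$p_k=-s_k/G_k,\qquad S_k=p_k^THp_k,\qquad Q_k=\|Hp_k\|^2.$$
By (7), $g^THp=1$ and $g^Tp=GS$. The Cauchy–Schwarz inequality and (2) give
$$1/v\le S\le1/G.\tag{13}$$
Condition (4) says that, for some $|e|\le\sigma$,
$$g'=g-(1+e)Hp/Q,\qquad g'^THp=-e,\qquad G'=G-(1-e^2)/Q.\tag{14}$$
Assume that $g'\ne0$, write $p'=bg'+mp$, and set
$$\eta=(1+e)/(QG'),\qquad\theta=1-e\eta,\qquad\psi=1+e\theta.$$
Then $g'^Tp=\theta G'S$. The orthogonality conditions for $s'$ are $bv'=1+me$ and $mS-be=\theta S$. Together with $S'=g'^Tp'/G'$, they give
$$m=1+e(b/S-\eta),\qquad b(v'-e^2/S)=\psi,\qquad S'=\theta^2S+\psi b.\tag{15}$$

We measure the loss of conjugacy by
$$Z=U-w,\qquad\text{where } U=vQ,\quad w=g^TH^2p.$$
Then $Z_1=0$. Since $|w|\le\sqrt{\kappa U}\le(\kappa+U)/2$,
$$(2Z-\kappa)/3\le U\le\kappa+2Z.\tag{16}$$
Let $\rho=p^TH^3p/Q$ and $\tilde\rho=\|Hg'\|^2/v'$; both lie in $[1,\kappa]$. Put $\tilde U=v'Q$ and $\tilde w=g'^TH^2p$. Expanding the two updates, we find
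$$\begin{aligned}
\tilde U&=U-2(1+e)w+(1+e)^2\rho,&\tilde w&=w-(1+e)\rho,\\
U'&=m^2\tilde U+2m(1+me)\tilde w+(1+me)^2\tilde\rho,\quad&w'&=m\tilde w+(1+me)\tilde\rho.
\end{aligned}\tag{17}$$
It follows that
$$Z'=m[Z+e(1+e)(\tilde\rho-\rho)+(m-1)Y],\qquad Y=\tilde U+2e\tilde w+e^2\tilde\rho.\tag{18}$$
Here $Y=v'\|H\bar p\|^2$ with $\bar p=p+eg'/v'$. Since $\bar p^TH\bar p=S-e^2/v'$, (15) gives
$$0\le Y\le\kappa S\psi/b\qquad\text{when }\psi\ne0.\tag{19}$$

For lower bounds, we describe a problem by a finite positive measure $\mu$ on $[1,\kappa]$. The space is $L^2(\mu)$, $H$ is multiplication by $\lambda$, and $g_1=1$. Then $g_k(\lambda)$ and $s_k(\lambda)$ are polynomials of degree less than $k$, and $g_k(0)=1$. A finite run depends on finitely many moments $\int\lambda^j\,d\mu$, $j\ge-1$. By Carathéodory's theorem, these are matched by a measure of finite support, so the run also occurs in finite dimension.

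We use two classical facts. The first is the sharpness of the Chebyshev bound (Ref. 15): for each $j$, some probability measure on $[1,\kappa]$ satisfies
$$\int P^2d\mu\ge T_j\big((\kappa+1)/(\kappa-1)\big)^{-2}$$
whenever $\deg P\le j$ and $P(0)=1$. Consequently,
$$N_f\gtrsim\sqrt\kappa,\qquad N_g\gtrsim\sqrt\kappa.\tag{20}$$
The second is a weighted Bernstein–Walsh inequality, which we prove in the form needed.

**Lemma 3.1.** Let $1\le\ell\le\kappa/2$. There are an atomless probability measure $\omega_\ell$ on $[\ell,\kappa]$ and a point $\lambda_\ell\in[-14\ell,-3\ell]$ such that, for every nonzero real polynomial $P$ and every continuous $W\ge1$,
$$\log|P(\lambda_\ell)|\le6\sqrt{\ell/\kappa}\,\deg P+\int\log W\,d\omega_\ell+\frac12\log\int P^2W^{-2}d\omega_\ell.\tag{21}$$
Moreover, for $s\ge2$,
$$\int\log\frac\lambda\ell\,d\omega_\ell=O(1),\qquad\int\log\Big(1+\sqrt{\frac{\lambda}{\ell s}}\Big)d\omega_\ell=O\Big(\frac{\log s}{\sqrt s}\Big).\tag{22}$$

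**Proof.** Put $\gamma=\sqrt{\ell/(\kappa-\ell)}\le1$ and $\lambda(x)=\ell+(\kappa-\ell)\sin^2\gamma x$. Let $\lambda_\ell=\lambda(2i)$, and let $\omega_\ell$ be the image of $2\,dx/[\pi(4+x^2)]$ under this map.

The function $P(\lambda(x))e^{2i\gamma x\deg P}$ is bounded and holomorphic in the upper half-plane. The logarithm of its modulus at $2i$ is therefore at most the Poisson integral of its boundary values. Thus
$$\log|P(\lambda_\ell)|\le4\gamma\deg P+\int\log|P|\,d\omega_\ell.$$
Jensen's inequality, applied to $P^2W^{-2}$, gives (21). The bound $\lambda(x)\le\ell(1+x^2)$ for real $x$ gives (22). □

**Theorem 3.1.** For $\kappa\ge2$ and $0\le\sigma\le1/4$, the bounds (5) hold. The lower bound holds even if every search after the first minimizes the gradient norm exactly.

**Proof.** *Upper bound.* Let $G_1=1$ and $G_N>1/2$, and consider $k<N$. By (14), $\sum\eta_k\le4/3$. Hence $\theta_k,\psi_k\in[2/3,4/3]$, and
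$$\hat S_k=S_k\Big/\prod_{j<k}\theta_j^2\asymp S_k.$$
The Cauchy–Schwarz inequality gives $v'\ge e^2/S$. So, by (15),
$$b_k\ge2/(3v_{k+1})\ge2/(3\kappa).$$
Put $\chi_k=b_k/S_k$. By (13) and (15),
$$\hat S_{k+1}\ge(1+3\chi_k/8)\hat S_k,\qquad\sum_{k<N}b_k\lesssim\hat S_N\lesssim1,\qquad1+\chi_k\lesssim\kappa b_k.\tag{23}$$

By (16) and (17), $Y\lesssim\kappa+|Z|$. Combining this with (15) and (19), we get
$$|m-1|Y\lesssim\sigma\kappa+\sigma\eta|Z|.$$
Then (18) yields
$$|Z'|\le(1+C\eta)(1+\sigma\chi)(|Z|+C\sigma\kappa).$$
The numbers $\hat Z_k=|Z_k|/\prod_{j<k}(1+C\eta_j)\asymp|Z_k|$ therefore satisfy
$$\hat Z_{k+1}\le(1+\sigma\chi_k)(\hat Z_k+C\sigma\kappa).\tag{24}$$

We use (24) twice. First, with (23), it gives
$$\hat Z_{k+1}\le(1+\chi_k/4)\hat Z_k+C'\sigma\kappa^2\chi_k\hat S_k.$$
Since $\hat Z_1=0$, induction shows that $\hat Z_k\le8C'\sigma\kappa^2\hat S_k$. Secondly, inserting this bound in (24) gives
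$$\hat Z_{k+1}-\hat Z_k\lesssim\sigma\kappa+\sigma^2\kappa^2b_k.$$
Summing and using (16) and (23), we obtain
$$U_k\lesssim\kappa+\sigma\kappa N+\sigma^2\kappa^2.$$

For $2\le k<N$, we have $b_{k-1}\eta_k\gtrsim1/(v_kQ_k)=1/U_k$. Also $\sum\sqrt{b_{k-1}\eta_k}\lesssim1$, by the Cauchy–Schwarz inequality. Hence
$$(N-2)^2\lesssim\kappa+\sigma\kappa N+\sigma^2\kappa^2,$$
and so $N\lesssim\sqrt\kappa+\sigma\kappa$.

*Lower bound.* Fix a large constant $\ell$; the implied constants below do not depend on it. By (20), we may assume that $\sigma\sqrt\kappa$, and hence $\kappa$, is large in terms of $\ell$. Take
$$\mu=\delta_1+(\delta_\kappa+\delta_{\kappa-\sqrt\kappa})/20+W^{-2}\omega_\ell,\qquad W=\ell^{1/4}\lambda^{1/2},$$
where $\delta_\lambda$ is a unit point mass. Let $e_1=\sigma$, and $e_k=0$ for $k\ge2$.

The continuous part of $\mu$ has mass at most $\ell^{-3/2}$ and first moment at most 1. Thus $G_1\le6/5$, $g_2=1-h\lambda$ with $0<h\lesssim1/\kappa$, and $G_2\ge9/10$. Moreover,
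$$v_2\ge\sigma^2/S_1=\sigma^2v_1\gtrsim\sigma^2\kappa.$$
By Theorem 2.1,
$$g_2+Hs_2=\hat g_2=(1-\lambda/\tau_1)(1-\lambda/\tau_2),$$
where $\tau_1\le\tau_2$ are the extreme Rayleigh quotients of $H$ on $\mathcal K_2$. The test vector $1-\lambda/\kappa$ shows that $\tau_1=O(1)$.

One of the two large atoms is at distance at least $\sqrt\kappa/2$ from $\tau_2$, and there $|\hat g_2|\gtrsim\sqrt\kappa$. Since $\hat g_2\perp g_2$, it follows that $Q_2\gtrsim\kappa$, and so $U_2\gtrsim\sigma^2\kappa^2$. For $k\ge2$, (18) shows that $Z_k$ is constant. By (16) and (17), the run does not terminate, and
$$U_k\gtrsim\sigma^2\kappa^2,\qquad\frac{v_{k+1}}{v_k},\ \frac{Q_{k+1}}{Q_k}=1+O\Big(\frac1{\sigma\sqrt\kappa}\Big).\tag{25}$$
For these $k$, the recurrences are
$$g_{k+1}=g_k-\lambda p_k/Q_k,\qquad p_{k+1}=p_k+g_{k+1}/v_{k+1},\tag{26}$$
starting from
$$G_2\,p_2(\lambda)=1/\tau_1+1/\tau_2-h-\lambda/(\tau_1\tau_2).$$

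Suppose that $G_N\le G_1/2$. At the negative point $\lambda_\ell$, we have $g_2>0$ and $p_2\gtrsim1$, so both sequences (26) increase. Therefore
$$g_N(\lambda_\ell)\gtrsim\ell\sum_{k=2}^{N-1}1/Q_k=\ell(G_2-G_N)\gtrsim\ell.\tag{27}$$

For complex $|\lambda|\le2\kappa$, (25) and (26) show that
$$\max\{|g_k(\lambda)|/\sqrt{v_k},\ |p_k(\lambda)|\sqrt{\kappa/Q_k}\}$$
grows by a factor at most $1+O(1/(\sigma\sqrt\kappa))$ per step. On this disc, then,
$$|g_N|\lesssim\kappa^2\exp(CN/(\sigma\sqrt\kappa)).$$
By Cauchy's estimates, some Taylor section $P$ of $g_N$ satisfies $|P-g_N|\le1$ on $|\lambda|\le\kappa$ and
$$\deg P\lesssim N/(\sigma\sqrt\kappa)+\log\kappa.$$
Since $G_N\le1$, we have $\int P^2W^{-2}d\omega_\ell=O(1)$. Now (21), (22), and (27) give
$$\log\ell\le6\sqrt{\ell/\kappa}\,\deg P+\tfrac34\log\ell+O(1).$$
For a sufficiently large fixed $\ell$, this forces $\deg P\ge\sqrt{\kappa/\ell}$. Hence $N\ge c\sigma\kappa$. □

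## 4. Line Search on the Function

Condition (3) says that $a_k=1+e_k$ with $|e_k|\le\sigma$. We now normalize the direction by
$$t_k=s_k^THs_k,\qquad d_k=-s_k/t_k,\qquad D_k=\|d_k\|^2,\qquad K_k=F_kD_k-x_k^Td_k.$$
Then $g^Td=1$ and $g'^Td=-e$. So, with a new scalar $m$,
$$g'=g-(1+e)tHd,\qquad d'=(1+me)g'/G'+md.\tag{28}$$
From (7) and (28),
$$g^Tg'=-eG,\qquad F'=F-(1-e^2)t,\qquad D'=m^2D+(1-m^2e^2)/G',\tag{29}$$
$$K'=mK+(m^2-m)F'D+me(1+e)tD-me(1+me)F'/G'.\tag{30}$$
The orthogonality condition $d^T(g'-t'Hd')=0$ becomes
$$m(1+e-e\nu)=\nu-e(1+e)t/t',\qquad\nu=1+eG/G'.\tag{31}$$
We have $K_1=0$, and an exact search gives $m=1$ and $K'=K$. Finally, (2), comparison of (1) with steepest descent, and the Cauchy–Schwarz inequality give
$$D\le1/t\le v/G^2\le\kappa/G,\qquad t\le F\le G,\qquad|FD-K|\le\sqrt{FD}.\tag{32}$$

**Theorem 4.1.** For $\kappa\ge2$ and $0\le\sigma\le1/4$, the bounds (6) hold.

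**Proof.** Put $B=\sigma\kappa$.

*Upper bound.* Let $F_1=1$ and $F_N>1/2$. Then $\sum_{k<N}t_k\le1$ and $t_k\ge1/(2\kappa)$, so $N\lesssim\kappa$. This proves the bound unless $\sigma^2\kappa$ is below a small constant, which we now assume.

By (31) and (32), $|m_k-1|\lesssim Bt_k$ and $|m_ke_k|\le1/2$ for $k<N$. Also $FD\le2K+1$, by (32). Thus (30) gives
$$K'+1\le(K+1)[1+C(Bt+\sigma)]^2.$$
Since $\sigma N\lesssim B$, we obtain $D_k\lesssim e^{O(B)}$ for $k\le N$. By (29) and (32),
$$\frac34\sum_{k=2}^N\frac1{G_k}\le D_N+2\sum_{k<N}|m_k-1|D_k\lesssim e^{O(B)},\qquad\sum_{k<N}G_k\le\kappa.$$
The Cauchy–Schwarz inequality gives $(N-2)^2\lesssim\kappa e^{O(B)}$.

*Lower bound.* We first use errors to make $K$ large, and then show that exact searches need at least $c\sqrt{\kappa K}$ steps.

Fix a small absolute constant $\epsilon>0$; the implied constants below do not depend on it. After decreasing $\sigma$ if necessary, we have $e^{\epsilon B}\le\kappa$. By (20), we may assume that $B$ is large in terms of $\epsilon$. Limits refer to $B\to\infty$, so every power of $B$ is $o(\kappa)$.

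Let $J$ be the largest odd integer not exceeding $\min\{e^{\epsilon B},\epsilon\kappa/B\}$. Take $e_k=\sigma$ for even $k<J$, and $e_k=0$ otherwise. Take
$$\mu=\frac9{10}\delta_1+\frac1{10}\delta_{41}+\frac5\kappa\delta_\kappa+W^{-2}\omega_1,\qquad W=B\lambda^3\prod_{j=1}^J\Big(1+\sqrt{\frac\lambda{\epsilon Bj}}\Big)^2.$$
Write $g_k=(y_k,\xi_k)$, where $\xi_k$ is the coordinate along the unit eigenvector for $\kappa$. Put $r_k=\|y_k\|$, and
$$z_k=|\xi_k|/r_k\quad(k\text{ odd}),\qquad z_k=r_k/|\xi_k|\quad(k\text{ even}).$$

*(i) The first two steps.* The moments of $W^{-2}\omega_1$ up to order 6 are at most $B^{-2}$. Let $u=(3,1)^T/\sqrt{10}$ and $H_0=\operatorname{diag}(1,41)$, so that $u^TH_0u=5$. Then
$$G_1\to1,\qquad t_1\to1/10,\qquad\xi_2\sim-\sqrt{\kappa/20}.$$
The last coordinate of $d_2=d_1+g_2/G_2$ is asymptotic to $-\sqrt{5/\kappa}$, and the rest tends to $u$. Thus $t_2\to1/10$, $D_2\to1$, and $y_3\to y=u-H_0u/5\ne0$.

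By (29), $-\xi_2\xi_3=y_2^Ty_3+\sigma G_2\sim B/20$. By (32), $1/t_3\lesssim B^2$, so (31) gives $m_2\sim B/(20\|y\|^2)$. Hence
$$D_3\asymp B^2,\qquad\kappa z_3^2/D_3\to q=20\|y\|^2,\qquad F_3\to\frac9{10}+\frac1{410}-\frac15>\frac7{10}.$$

*(ii) Growth of $K$.* We prove by induction that, for $3\le k\le J$,
$$F_k\ge\frac23,\quad\frac q2\le\frac{\kappa z_k^2}{D_k}\le2q,\quad\sqrt\epsilon(B^2+Bk)\le D_k\le\sqrt\epsilon\,\kappa,\quad1\le m_{k-1}\le\frac1\sigma.\tag{33}$$
This holds for $k=3$. Suppose that it holds up to some $k<J$.

First, we check that the continuous part of $\mu$ is still negligible. For $\lambda\in[1,\kappa]$, put
$$E_j=\max\{|g_j(\lambda)|,\ |d_j(\lambda)|\sqrt{\lambda/D_j}\}.$$
Then $E_3\lesssim\lambda^{5/2}$. By (28), (32), and $m_j^2D_j\le D_{j+1}$,
$$|g_{j+1}(\lambda)|\le\big(1+2\sqrt{\lambda/D_j}\big)E_j,\qquad3\le j\le k,$$
$$E_{j+1}\le\big(1+2\sqrt{\lambda/D_j}\big)\big(1+4\sqrt{\lambda/D_{j+1}}\big)E_j,\qquad3\le j<k.$$
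By (33) and the choice of $W$, both $\sqrt\lambda E_k$ and $\sqrt\lambda|g_{k+1}(\lambda)|$ are $O(W/B)$. The continuous part therefore contributes $o(1)$ to $v_k$, to $v_{k+1}$, and to $\|Hd_k\|^2/D_k$.

It follows that $r_k^2\le41F_k+o(1)$. Also $F_k\le r_k^2+\xi_k^2/\kappa=(1+o(1))r_k^2$. Hence
$$r_k\asymp1,\qquad\|y_{k+1}-y_k\|\lesssim t_k\sqrt{D_k}\le D_k^{-1/2},\qquad v_{k+1}\lesssim1+\kappa\xi_{k+1}^2.$$
In particular, $r'/r=1+O(D^{-1/2})$, and the first identity (29) becomes
$$-\xi\xi'=rr'[1+O(1/D)]+eG.\tag{34}$$

If $k$ is odd, then $e=0$ and $m=1$. We get $z'/z=1+O(1/D)$ and $0\le D'-D\lesssim1$.

If $k$ is even, then $G=r^2(1+z^{-2})$, $G'=r'^2(1+z'^2)$, and $\sigma/z^2\asymp B/D=o(1)$. Put
$$\Delta=1/D+\sigma+BD^{-3/2}.$$
By (34) and the definition of $\nu$, both $z'/z$ and $\nu$ equal $1+\sigma/z^2+O(\Delta)$. By (32), $t/t'\le v'/(G'^2D)\lesssim1$. So (31) gives
$$m=1+\sigma/z^2+O(\Delta).$$
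Since $\Delta\lesssim\sqrt\epsilon\,B/D$, we obtain $m-1\asymp B/D$ and $D'-D\asymp B$.

In both cases, $\kappa z^2/D$ changes by a factor $1+O(\Delta)$, and $F$ falls by at most $1/D$. By (33) and the choice of $J$,
$$\sum_{j=3}^k\Delta_j\le\frac{\log J}{\sqrt\epsilon B}+\sigma J+o(1)\lesssim\sqrt\epsilon.$$
Moreover, $D_{k+1}\asymp B^2+Bk\lesssim\epsilon\kappa$. For small $\epsilon$, these estimates give (33) at $k+1$. This completes the induction, and (32) gives $K:=K_J\asymp BJ$.

*(iii) The exact searches.* Let $N>J$ be the first index with $F_N\le3/5$. Before this index, neither $F_k$ nor $G_k$ has been halved. For $J\le k\le N$, we have $K_k=K$. So, by (32),
$$t_k\lesssim1/K,\qquad1/2\le F_k\le1,\qquad D_k=K/F_k+O(\sqrt K).$$

Evaluate (28) at the negative point $\lambda_1$ of Lemma 3.1. There all $d_k$ are positive, and $g_k$ increases from 1. For $J\le i<j<l\le N$, summing the two recurrences and using (29) gives
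$$g_l(\lambda_1)\ge g_i(\lambda_1)[1+(D_j-D_i)(F_j-F_l)].\tag{35}$$
Starting at $J$, form consecutive blocks of steps on each of which $F$ falls by between $A/\sqrt K$ and $2A/\sqrt K$, where $A$ is a large absolute constant. At least $c\sqrt K$ such blocks fit before $N$, and $D$ increases by at least $\sqrt K$ on each. By (35), every pair of blocks at least doubles $g_k(\lambda_1)$. Therefore
$$\log g_N(\lambda_1)\gtrsim\sqrt{BJ}.$$

On the other hand, $\int g_N^2(\sqrt\lambda W)^{-2}d\omega_1\le F_N\le1$. By (22) and $\log(BJ)\le2\epsilon B$,
$$\int\log(\sqrt\lambda W)\,d\omega_1\lesssim\log B+\sqrt{J/(\epsilon B)}\,\log(BJ)\lesssim\sqrt{\epsilon BJ}.$$
For small $\epsilon$, (21) with the weight $\sqrt\lambda W$ now gives
$$N\gtrsim\sqrt{\kappa BJ}\gtrsim\min\{\sqrt\kappa\,e^{\epsilon B/2},\ \sqrt\epsilon\,\kappa\}.$$
This is the lower bound in (6). □

## 5. Algorithm

Theorems 3.1 and 4.1 suggest keeping the direction (1) and changing the aim of the line search. Fix $0<\sigma\le1/4$.

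**Algorithm G.**

Step 1. Set $k=1$ and $s_0=0$.

Step 2. If $g_k=0$, stop. Otherwise, compute $s_k$ from (1).

Step 3. Find $a_k>0$ such that $x_{k+1}=x_k+a_ks_k$ satisfies
$$G_{k+1}\le(1-\sigma a_k)G_k,\qquad|g_{k+1}^TH_{k+1}s_k|\le\sigma G_k.$$

Step 4. If $G_{k+1}\le G_1/2$, begin a new cycle at Step 1 from $x_{k+1}$. Otherwise, increase $k$ by one and go to Step 2.

By (7), Step 3 consists of the strong Wolfe conditions for $\|f'\|^2/2$, with constants $\sigma/2$ and $\sigma$. An acceptable step therefore exists. On (2), Theorem 3.1 shows that the gradient norm is reduced by a factor $\varepsilon\le1/2$ in $O((\sqrt\kappa+\sigma\kappa)\log(1/\varepsilon))$ steps, without knowledge of $\kappa$.

**Theorem 5.1.** Let $f$ be twice continuously differentiable and strongly convex on $R^n$, with minimizer $x_*$. Let $\kappa\ge2$ bound the condition number of $f''(x_*)$. Then Algorithm G stops at $x_*$ or converges to it. All but finitely many of its cycles have at most $C(\sqrt\kappa+\sigma\kappa)$ steps, where $C$ is absolute.

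**Proof.** Let $f''\succeq\gamma I$ with $\gamma>0$. Then $\|x_k-x_*\|$ and $\|s_k\|$ are at most $\|g_k\|/\gamma$. Suppose that the decreasing gradient norms had a positive limit. The first condition of Step 3 would force the steps to zero. Uniform continuity and (7) would then give $g_{k+1}^TH_{k+1}s_k+G_k\to0$, contrary to the second condition. This proves convergence.

Let $L=N_g(\kappa,\sigma)$, and suppose that infinitely many cycles have more than $L+1$ steps. In each of them, divide $x_k-x_*$, $g_k$, and $s_k$ by $\|g_1\|$. These vectors are bounded, and $a_k\le1/\sigma$, so along a subsequence the first $L+1$ steps converge. The limit satisfies (4), (7), and the orthogonality conditions of (1) for the quadratic with Hessian $H=f''(x_*)$. It has $1=G_1\ge\dots\ge G_{L+2}\ge1/2$.

To see that the limit is a run of (1), it remains to exclude that $g'$ is parallel to $s$. In that case, $G's^THs=(g'^Ts)(g'^THs)$, whence $G'\le\sigma|1-a|G$. But $0\le a\le(1+\sigma)G/\|Hs\|^2\le5/4$, so $G'\le G/4$, which is impossible.

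By (14), $G_{L+1}>G_{L+2}\ge1/2$ in this run. This contradicts the definition of $L$, and Theorem 3.1 completes the proof. □

## 6. Discussion on the Algorithm

First, the quantity $g_{k+1}^TH_{k+1}s_k$ in Step 3 is one of the three curvature terms that (1) needs at the next iteration. An accepted trial step thus costs no extra derivative information. A rejected one costs a gradient and at most one Hessian–vector product. Our bounds count accepted steps, and we have made no numerical comparison.

Secondly, the safeguards of Ref. 1 do not remove the example in Theorem 4.1 when their parameter satisfies $r\ge\kappa$. By Section 4 of Ref. 1, the restart tests are then passed whenever the angle between $g_{k+1}$ and $s_k$ is close to a right angle. In the example, its squared cosine is $e_k^2/(G_{k+1}D_k)=o(1)$. The restart after $n$ steps is postponed by adding coordinates in which the starting point is zero. The example also leaves $G_k$ unhalved, so its slowness does not come from the different goals used to define $N_f$ and $N_g$.

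Finally, the constants in the two exponents of (6) have not been matched. The effect of errors on the intermediate searches (8), with $\alpha,\beta>0$, also remains open.
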